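# Post-hoc Disentanglement from Exact Jacobians: Polynomial for Two Mechanisms per Pixel, NP-hard for Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** The disjoint attributions method recovers concept directions from an encoder when every pixel responds to at most one ground-truth component. We determine how far this number can be raised, keeping the assumptions of linearly encoded components, a minimal encoder and exact Jacobians. With two components per pixel, a de-mixing of that sparsity can always be found in polynomially many arithmetic operations. The components are therefore recovered whenever this sparsity identifies them, without distributional or genericity assumptions. With three components per pixel, the problem is NP-hard. Unless NP = RP, it stays intractable for linear generators with a unique solution. Our algorithm also solves the recognition problem for generalized network matrices: it decides whether row operations can leave at most two non-zero entries in each column of an arbitrary real matrix. Its exponent is large, so it locates the boundary of tractability without being a practical method.

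## 1 Introduction

Concept discovery explains a trained encoder through directions in its embedding space. Leemann et al. [10] gave a guarantee for this task that holds for any distribution of the underlying components. It rests on *disjoint mechanisms*: in each image, each pixel responds to at most one component. Simple scenes already violate this. A pixel on the boundary of an object responds both to its color and to its position.

The natural relaxation allows $s$ components per pixel. Overlapping mechanisms can still be identifiable [12], but identifiability alone does not say whether the concept directions can be computed. For $s=1$, they can be read off one Jacobian. For $s=2$, there may be no pixel that shows any component in isolation.

Our contributions are as follows. **(1)** We reduce concept discovery for minimal, linearly mixing encoders to a sparse basis problem. **(2)** For $s=3$, we prove that this problem is NP-hard, and hard under randomized reductions even when the components are identifiable. **(3)** For $s=2$, we solve every instance in polynomially many exact arithmetic operations. This is our main result.

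## 2 Related work

**Identifiability from Jacobians.** The later version [11] of [10] adds a guarantee for orthogonal mechanisms whose magnitude ratios vary. Brady et al. [2] use disjoint supports to identify object slots. Matthes et al. [12] and Zheng et al. [23] obtain identifiability from Jacobian sparsity. Our question is the worst-case cost of finding a sparse solution.

**Dictionary learning.** Square dictionaries can be recovered efficiently from random sparse coefficients [16], whereas minimizing the total number of non-zero coefficients is NP-hard [17]. We allow arbitrary coefficients and bound their number in each sample by a constant.

**Generalized networks.** A matrix with at most two non-zero entries per column is called a generalized network matrix, or frame matrix. Polynomial algorithms uncover this structure for ordinary networks [1], for bidirected networks [13], and under a bicircularity assumption [5]. Two neighboring problems are hard. Requiring the network to have no balanced cycle is NP-hard [3], and frame matroids cannot be recognized with polynomially many rank queries [4]; see also [7]. We know of no published polynomial algorithm for unrestricted real matrices.

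**Techniques.** We use gain graphs [22], star–mesh transformations and Whitney flips. Finding vertices as connected hyperplanes goes back to Tutte, and forcing them by non-graphic subsets is standard for frame matroids. Lemma A.2 is a matrix version of the analysis of 2-sums in [6]. The obstacle handled in Lemma A.6 resembles the blocking pairs of even-cycle matroids [8].

## 3 Identification beyond disjoint mechanisms

We first formalize the problem (Sec. 3.1). We then give the lower bound (Sec. 3.2) and the matching algorithmic result (Sec. 3.3).

### 3.1 Problem formalization

An unknown generator $g$ maps components $z\in\mathbb R^K$ to images in $\mathbb R^L$. A known encoder $f$ satisfies $f(g(z))=Dz$ for an unknown invertible $D$. We seek the rows $m_1,\dots,m_K$ of $D^{-1}$, up to order and scale. The input consists of the exact Jacobians $J_f(x_n)$ at $N\ge1$ images $x_n=g(z_n)$.

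We assume that $f$ is *minimal*: $J_f$ has the least Frobenius norm among the solutions of $XJ_g=D$. This is the total variation condition of [10], called faithfulness in [11].

**Definition 3.1 (Overlap).** The generator has *overlap at most $s$* if every row of every $J_g(z_n)$ has at most $s$ non-zero entries.

**Lemma 3.1 (Transfer).** Row $l$ of the pseudoinverse $J_f(x_n)^+$ equals $\sum_k\partial_kg_l(z_n)\,m_k$.

*Proof.* Minimality gives $J_f=DJ_g^+$, so $J_f^+=J_gD^{-1}$. ∎

The transfer lemma of [10] uses a scaled transpose, which suffices for orthogonal mechanisms. General overlaps require the pseudoinverse.

**Definition 3.2 (Admissibility).** Let $E$ be the set of all rows of the matrices $J_f(x_n)^+$. A basis is *$s$-admissible* if every vector of $E$ has at most $s$ non-zero coordinates in it. The instance is *$s$-identifiable* if exactly one such basis exists, up to order and scale.

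Overlap at most $s$ means that $m_1,\dots,m_K$ is $s$-admissible. For $s=1$, admissibility is the disjoint attributions criterion for input gradients.

### 3.2 Three mechanisms per pixel are intractable

**Theorem 3.1 (Hardness).** Deciding whether a 3-admissible basis exists is NP-hard. Unless NP = RP, no randomized polynomial-time algorithm recovers the concept directions on all 3-identifiable instances with overlap at most three, even if $f$ and $g$ are linear and rational.

**Proof idea.** Some pixels force the basis to split into planes. Each plane offers three directions, of which only two can be chosen. Further pixels constrain the omitted directions. The full proof is in Appendix A.1.

### 3.3 Two mechanisms per pixel are tractable

**Theorem 3.2 (Recognition).** Given any finite spanning set $E\subset\mathbb R^K$, a deterministic algorithm finds a 2-admissible basis or reports that none exists. It uses polynomially many field operations and zero tests. For rational input, a randomized algorithm of polynomial bit complexity finds such a basis with probability at least $1/2$ whenever one exists.

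**Proof idea.** We search for a bounded number of basis directions and show that they determine the others. When this search fails, the instance has a ring structure that can be solved by graph realization. The full proof is in Appendices A.2–A.7.

**Corollary 3.1.** In the setting of Sec. 3.1, the concept directions of every 2-identifiable instance with overlap at most two can be recovered in polynomially many operations.

To see that this covers new generators, view the components as vertices and each pixel that responds to two of them as an edge. A cycle is *balanced* if its pixel vectors are linearly dependent. For almost all values of the non-zero Jacobian entries, no cycle is balanced. The following illustration is in the spirit of the uniqueness results of [21].

**Proposition 3.1.** If the overlap is at most two and this graph has a 4-connected spanning subgraph without balanced cycles, then the instance is 2-identifiable.

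The proof is in Appendix A.8. Such generators need neither orthogonal mechanisms nor a single pixel that responds to only one component.

## 4 Post-hoc disentanglement under pairwise overlap

The algorithm has four stages.

1. **Split.** Decompose the instance along subspaces of dimension at most one.
2. **Descend.** Find a set of pixel vectors that cannot be an ordinary network. Its span is spanned by concept directions in every solution. Eliminate the other directions and repeat.
3. **Anchor.** List polynomially many subspaces of dimension at most ten. If one is spanned by directions of a suitable solution, recover two directions and undo the eliminations.
4. **Open the ring.** Otherwise, the reduced instance is an ordinary network closed into a ring. Cut it open, realize the network, close it again, and undo the eliminations.

The central step is Lemma A.7, which shows that the last two stages cover all remaining instances.

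## 5 Discussion and conclusion

**Implications for concept discovery.** Unless NP = RP, no replacement for the disjoint attributions objective can be both efficiently solvable and correct on all identifiable instances of overlap three. Further assumptions are needed there. For overlap two, none are needed.

**Limitations.** We assume exact Jacobians, prove no robustness to noise, and report no experiments. The exponent of the algorithm is in the hundreds and has not been optimized. The algorithm finds a solution but does not certify its uniqueness. The lower bound is a worst-case statement.

**Conclusion.** In the exact setting, polynomial recovery of identifiable components extends from one mechanism per pixel to two. It extends to three only if NP = RP.

## A Proofs

### A.1 Theorem 3.1 (hardness)

We reduce from positive 1-in-3 SAT. There are $m\ge2$ clauses of three distinct variables, and exactly one variable per clause must be true. SAT reduces to this problem parsimoniously [9]. By [20], solving its uniquely solvable instances in randomized polynomial time implies NP = RP.

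The *choice* $(i,a)$ makes variable $a$ of clause $i$ true and the other two false. Choices for different clauses *conflict* if they disagree on a variable. Solutions correspond to conflict-free selections of one choice per clause.

Let $V=\langle w,w'\rangle\oplus V_1\oplus\dots\oplus V_m$, where $V_i$ has basis $p_{i1},p_{i2}$. Put $p_{i3}=p_{i1}+p_{i2}$. Let $E$ consist of

- $\zeta+tp_{i1}+t^2p_{i2}$, for all $i$, $\zeta\in\{w,w'\}$ and $t=1,\dots,19$;
- $p_{ia}+p_{jb}$, for each conflicting pair of choices.

Fix a 3-admissible basis and let $T=V_i+\langle\zeta\rangle$. Any three of its 19 vectors span $T$. Hence at most nine coordinate functionals are non-zero on $T$, and each of these annihilates at most two of the vectors. Some vector is therefore annihilated by none, so there are only three such functionals. Thus $T$ is spanned by basis vectors. Taking intersections, so are $\langle w\rangle$, $\langle w'\rangle$ and every $V_i$.

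For a basis of this form, $p_{ia}+p_{jb}$ is 3-sparse exactly when $p_{ia}$ or $p_{jb}$ is a basis direction. Let $X_i\ne\emptyset$ contain those $a$ for which $p_{ia}$ is not a basis direction. Every selection from the $X_i$ is conflict-free. Conversely, a solution gives an admissible basis by using the two unselected directions in each $V_i$. If the solution is unique, each $X_i$ is the corresponding singleton, so the basis is unique.

Let $B$ be the matrix with rows $E$, and put $f(x)=B^+x$. For a solvable instance, let $D^{-1}$ have the admissible basis as its rows and put $g(z)=BDz$. Then $f$ is minimal, $f\circ g=D$, the overlap is at most three, and $J_f^+=B$. ∎

### A.2 Notation and known facts

"Compute" means using polynomially many field operations and zero tests. "Guess" means trying polynomially many possibilities. Only a bounded number of guesses are nested. Each trial is stopped at its polynomial time bound, and every output is verified.

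A *configuration* $E$ is a finite spanning set of non-zero vectors in a space $V$, with parallel vectors identified. A *frame* $\Phi=\{b_v\}$ is a 2-admissible basis. Its *axes* are the lines $\langle b_v\rangle$, and sums of axes are *coordinate subspaces*. A frame turns $E$ into a graph: an element is a loop or an edge according to its support.

Consider a connected subgraph. A functional that annihilates its edges is determined on its vertices by the value at one vertex. The subgraph is *balanced* if this value can be non-zero. In that case, after rescaling the $b_v$, its edges are differences $b_u-b_v$ and span the sum-zero vectors on its vertices. Otherwise they span the full coordinate subspace of its vertices.

A *drawing* of a set of rank $d$ consists of $d+1$ affinely independent points in its span, such that every element is parallel to a difference of two points. A set is *graphic* if it has a drawing. Moving one point to the origin gives a frame.

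A *split* is a pair of proper subspaces $A,B$ with $E\subset A\cup B$ and $\dim(A\cap B)\le1$. A configuration without splits is *3-connected*. We use these standard facts.

**(F1)** A set is graphic exactly when its matroid is. This can be tested, and a drawing computed [1, 15]. Minors of graphic sets are graphic. So is the union of two graphic sets whose spans meet only in zero or in the line of a common element.

**(F2)** The excluded minors for graphic matroids are $U_{2,4},F_7,F_7^*,M^*(K_5),M^*(K_{3,3})$ [19]. An inclusion-minimal non-graphic set $\Gamma$ contracts to one of them, so $|\Gamma|-\operatorname{rank}\Gamma\le5$. By (F1), $\Gamma$ has no coloop, and its graph in any frame is connected and unbalanced. Its span is therefore a coordinate subspace of every frame.

**(F3)** A split can be computed if one exists, by finding matroid separations of order at most two [18].

We also need two observations.

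**(F4)** If $E$ is 3-connected and $\dim V\ge3$, every non-zero functional is non-zero on at least three elements. Otherwise its kernel and the span of those elements form a split.

**(F5)** Let $Y$ be affinely independent, with all differences parallel to edges of a simplex $\{q_v\}$. Then $Y=c+\lambda\{q_v:v\in S\}$ for some $c$, $S$ and $\lambda\ne0$.

To see (F5), fix $y_1,y_2\in Y$, whose difference is parallel to an edge $uv$. Each further point forms with them a triangle homothetic to a face $uvw$. There are two possible homotheties on $uv$. If two points used different ones, their difference would be parallel to $q_w+q_{w'}-q_u-q_v$, which is not parallel to an edge.

### A.3 Tight frames and splits

We solve a slightly more general problem, in which a set $R\subset E$ is required to lie on axes. Call a frame *tight* if every coordinate hyperplane is spanned by elements.

**Lemma A.1.** From any frame one can compute a tight frame in which all previous loops remain loops.

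*Proof.* If the hyperplane omitting $v$ is not spanned by elements, deleting $v$ leaves a balanced component. Scale its edges to be differences. Since $E$ spans, some element $b_a-\gamma b_v$ joins it to $v$. Replace $b_x$ by $b_x-\gamma b_v$ throughout the component. This gives a frame with all previous loops and at least one more. Repeat. ∎

**Lemma A.2.** The problem for $(E,R)$ reduces to at most $\dim V$ instances that are 3-connected or have dimension at most two.

*Proof.* Suppose first that $V=A\oplus B$ with $E\subset A\cup B$. Frames of the two parts combine. Conversely, every subset of a framed configuration has a frame for its span that retains its loops: keep the unbalanced components, and move one vertex of each balanced component to the origin.

Now suppose there is no such decomposition, but there is a split with $A\cap B=\langle p\rangle$. Partition $E$ into $X\subset A$ and $Y\subset B$. These sets span $A$ and $B$. Call a side *free* if it is graphic together with $p$ and has no required element outside $\langle p\rangle$. We use two rules.

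- If a side is free, say $Y$, solve $X\cup\{p\}$ with the requirements $R\cap A$.
- Otherwise solve both sides, with $p$ added as a required element.

Solutions can be assembled. Under the second rule, take the union of the frames. Under the first, write $p=c-c'$ with $c,c'$ on axes, possibly with $c'=0$. Scale and translate a drawing of $Y\cup\{p\}$ so that the ends of $p$ are $c$ and $c'$. Its other points are the new basis vectors.

For the converse, fix a frame of $E$. If $p\in E$, assign it to a side that is kept. Let $S$ be the set of vertices shared by the graphs $X$ and $Y$. From $\dim A+\dim B=\dim V+1$, these graphs have $|S|-1$ balanced components in total.

Give a component with $d$ vertices in $S$ the *excess* $d-2$ if it is balanced, and $d$ otherwise. The excesses sum to two. As there is no direct decomposition, balanced components have $d\ge2$ and unbalanced ones have $d\ge1$.

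Write $p=\sum_i p_i$ over the components of $X$. Each $p_i$ is supported on $S$. It is non-zero, since otherwise that component would be a direct summand. We build a frame for $X$ that retains its loops.

A component of positive excess $k$ has a frame in which $p_i$ is $k$-sparse. If it is unbalanced, keep its axes. If it is balanced, write $p_i=\sum\alpha_ub_u$ with $\sum\alpha_u=0$. If there are only two non-zero terms, move one of their vertices to the origin. Otherwise choose non-zero $\alpha_u,\alpha_v$ with non-zero sum, and move the origin to
$$\frac{\alpha_ub_u+\alpha_vb_v}{\alpha_u+\alpha_v}.$$
This puts $u$ and $v$ on one axis and removes their two terms from $p_i$.

Next attach the components of excess zero one at a time. Scale such a component so that $p_i=b_u-b_v$. Let $c$ be a non-zero coordinate term of the partial sum so far, or $c=0$ at the start. Add the basis vectors $b_w-b_v+c$ for $w\ne v$. The term $c$ is replaced by the single term $c+p_i$.

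Thus a side of total excess $k$ has a frame in which $p$ is $\max(k,1)$-sparse. If $k=0$, the construction is a drawing and the side has no loops, so it is free. If neither side is free, both have excess one. This justifies both rules. The parts have smaller dimensions, summing to at most $\dim V+1$, and both have dimension at least two when equality holds. This bounds the number of instances. ∎

Dimension at most two is trivial. From now on, $E$ is 3-connected and $\dim V\ge3$.

### A.4 Descent

An *ear* of a subspace $W$ is an independent set $C\subset E\setminus W$ that is minimally dependent modulo $W$. Its *vector* spans $W\cap\operatorname{span}C$. The ear is *proper* if $W+\operatorname{span}C\ne V$.

Let $W$ be a coordinate subspace. Then $W+\operatorname{span}C$ is one too. Indeed, every component of the graph $C$ meets a vertex of $W$, since otherwise its part of the relation would make $C$ dependent.

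**Lemma A.3.** Let $W$ be a coordinate subspace of dimension at least two and codimension $r\ge2$. One can compute a proper ear, unless $r=2$ and $E\setminus W$ consists of edges $ux$ and $u'x'$ and at least two edges $xx'$. Here $u\ne u'$ are vertices of $W$, and $x,x'$ are the outside vertices.

*Proof.* Each component of the graph on the outside vertices has two distinct neighbors in $W$, or there would be a split. Take a shortest path between distinct vertices of $W$ with non-empty interior outside $W$. It is an ear.

If it is not proper, it has the form $u,x_1,\dots,x_r,u'$. By (F4), $x_1$ meets a third element. If this is a loop or leads to $W$, it forms a proper ear with $ux_1$. It cannot lead to $x_j$ with $j\ge3$. If it leads to $x_2$, it forms an ear with $ux_1$ and $x_1x_2$, which is proper for $r\ge3$. For $r=2$, the same argument at $x_2$ leaves only the stated exception. For $r\le13$, exhaustive search now suffices.

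For $r\ge14$, compute any ear $C$ among the fundamental circuits of a basis of $V/W$. Suppose it is not proper. Its $r+1$ elements have at most $2r+1$ incidences with outside vertices, and at least two with each. They connect the outside vertices. After deleting the possible vertex with three incidences, at most three paths remain. So there are five consecutive vertices with two incidences each.

Let $e$ be a third element at the middle vertex $y_0$. On either side of $y_0$, let $y$ and $y'$ be the nearest vertices that are not ends of $e$. The relations of $C\cup\{e\}$ modulo $W$ form a two-dimensional space. It contains one circuit avoiding $y$ and one avoiding $y'$, both containing $e$.

These circuits differ. A circuit avoiding both vertices would consist of $e$ and another edge with the same two outside ends, but these are independent modulo $W$. So the two circuits span the relation space, and one of them has a non-zero vector. It is a proper ear. We find it by listing the circuits of $C\cup\{e\}$ modulo $W$ for every $e$. ∎

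**Lemma A.4.** Let $W_0$ be a coordinate subspace of $\Phi$ of dimension at least two. From $E$ and $W_0$, one can compute coordinate subspaces $V=V_0\supset\dots\supset V_k=W_0$ and 3-connected configurations $E_j$ in $V_j$. They satisfy $E_0=E$ and $E_j\supset E_{j-1}\cap V_j$, and $\Phi$ restricts to a frame of each. Given also the axes in $W_0$, one can compute $\Phi$.

*Proof.* In the current configuration, enlarge $W_0$ by proper ears as long as Lemma A.3 finds one. The resulting $W$ is the next subspace. Keep the elements in $W$ and add new ones as follows.

*Single step.* Suppose $W=\ker h$. Normalize the elements outside $W$, called the *star*, to $h(y_i)=1$. Choose a maximal independent subset and add all its pairwise differences. These are 2-sparse because $y_i=b_x-c_i$, with $c_i$ on an axis of $W$.

*Double step.* In the exceptional case of Lemma A.3, the ear vectors lie in $\langle b_u,b_{u'}\rangle$. They include $b_u$, $b_{u'}$ and a third direction. Add three distinct directions among them.

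Let $T$ be the intersection of $W$ with the span of the removed elements. If two subspaces cover the added vectors, one of them contains $T$. For a single step, this holds because one color class of a two-colored complete graph is connected and spanning. For a double step, it holds by pigeonhole. A split of the new configuration would therefore extend to the old one by adding the removed elements to that side. The new configuration spans $W$, and each step adds at most $K^2$ elements.

We now undo the steps. In a single step, *any* frame of $W$ has at most one extension. Two extensions $b$ and $b+t$ would put both $c_i$ and $c_i+t$ on axes for all $i$. If $t$ has two non-zero coordinates, at most two points $c_i$ qualify, contradicting (F4). If it has one, all $c_i$ lie on that axis, which gives a split. More than two is impossible. To compute the extension, note that $c_1$ is zero or a coordinate term of some $y_i-y_1$.

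In a double step, $T$ identifies the axes $u,u'$. The edge $e=ux$ is the unique removed element without which the others span a space meeting $W$ in exactly $\langle b_{u'}\rangle$. The edge $e'=u'x'$ is identified likewise. The remaining removed elements span $\langle b_x,b_{x'}\rangle$. Intersect this plane with $\langle b_u,e\rangle$ and $\langle b_{u'},e'\rangle$. ∎

A descent *records* all elements of the $E_j$ and the vectors of all ears of $V_j$ in $E_{j-1}$. These ears have at most three elements. If no axis is recorded, every step is single and every star leads to distinct neighbors. The star is then independent, so all its differences are added.

**Lemma A.5 (Anchoring).** Given a coordinate subspace $W_0$ of a tight frame $\Phi$, with $1\le\dim W_0\le10$, one can compute a polynomial list of bases containing $\Phi$.

*Proof.* Consider any descent whose target contains an axis $b$. Let $H$ be the coordinate hyperplane omitting $b$. We claim that if no axis other than $b$ is recorded, then $H\cap V_j$ is spanned by elements of $E_j$ for every $j$.

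This holds initially by tightness. A double step would record two axes. In a single step, the star has no loop and has exactly one edge to each neighbor other than $b$. Those edges belong to every maximal independent subset of the star, so their differences are added. Together with the retained elements, they span the next intersection with $H$. This proves the claim.

If $\dim W_0\ge2$, descend to $W_0$. Either an axis is recorded, or every coordinate hyperplane of $W_0$ is spanned by elements. In the latter case, an axis is an intersection of at most nine hyperplanes, each spanned by at most nine elements. In all cases we can guess one axis $b$.

Guess a non-loop element $e\in E$ at $b$, and descend from $V$ to the coordinate plane $b+\langle e\rangle$. By the claim, a second axis is recorded, because $H$ meets this plane in an axis. Guess it. Finally, apply Lemma A.4 to the plane of the two known axes. ∎

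### A.5 Rings

A *ring structure* for a frame $\Phi$ consists of disjoint vertex sets $O^-,O^+$, a scalar $\gamma\notin\{0,1\}$, and a functional $\omega$. After rescaling, $\omega(b_v)=1$ for all $v$, and every element outside $\ker\omega$ is parallel to
$$b_a-\gamma b_{a'},\qquad a\in O^-,\ a'\in O^+.$$
Its *data* are $\omega$ and the spaces $T^\pm$ of sum-zero vectors on $O^\pm$.

A *clique* of $\Phi$ is a set $\{t_vb_v:v\in S\}$, with $t_v\ne0$, whose pairwise differences are parallel to elements. A frame $\Psi$ *respects* $\Phi$ if each such clique has a translate lying on the axes of $\Psi$.

**Lemma A.6.** From the data of a ring structure for $\Phi$, one can compute a frame that respects $\Phi$.

*Proof.* Normalize the elements $\sigma\notin\ker\omega$ to $\omega(\sigma)=1$. Fix one of them, $\sigma_0$, and write
$$\sigma=\sigma_0+y^-_\sigma+y^+_\sigma,\qquad y^\pm_\sigma\in T^\pm.$$
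The sets $Y^\pm=\{y^\pm_\sigma\}$ are homothetic to sets of basis vectors, with ratios $\lambda_0=1/(1-\gamma)$ and $\mu_0=-\gamma/(1-\gamma)$.

The elements in $\ker\omega$, together with the differences within $Y^-$ and within $Y^+$, span $\ker\omega$. They are graphic, since a translate of $\Phi$ draws them. Compute a drawing $\{q_v\}$. By (F5),
$$y^-_\sigma=c+\lambda q_{i(\sigma)},\qquad y^+_\sigma=c'+\mu q_{j(\sigma)}.$$

We arrange that $\lambda+\mu\ne0$. If one of $Y^\pm$ has at most two points, the sign of its ratio can be reversed. Otherwise apply Menger's theorem to their vertex sets in the drawn graph, which is connected.

If at most two vertices separate these sets, reflect the second side through the centroid of the separator. This gives another drawing and reverses the sign of $\mu$.

If not, three disjoint paths join points $y^-_1,y^-_2,y^-_3$ to points $y^+_1,y^+_2,y^+_3$. Modulo the span of these paths,
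$$(y^-_k-y^-_l)/\lambda\equiv(y^+_k-y^+_l)/\mu,$$
and the two triangles remain non-degenerate. Contract the same elements in the drawing given by $\Phi$. In the resulting simplex, the two corresponding triangles have parallel sides, so they coincide vertex by vertex. The displayed relation thus also holds with $\lambda_0,\mu_0$. Hence $\mu/\lambda=-\gamma\ne-1$.

Now set
$$b'_v=q_v+\frac{\sigma_0+c+c'}{\lambda+\mu}.$$
These vectors form a basis. Elements in $\ker\omega$ are parallel to their differences, and $\sigma=\lambda b'_{i(\sigma)}+\mu b'_{j(\sigma)}$. So they form a frame $\Psi$.

A clique with constant $t_v$ is respected by (F5). In any other clique, the pairs with $t_u\ne t_v$ form a connected graph of elements outside $\ker\omega$. The clique therefore consists of points $tb_a$ with $a\in O^-$ and $t\gamma b_{a'}$ with $a'\in O^+$. For each such pair and its element $\sigma$,
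$$tb_a-t(1-\gamma)\lambda b'_{i(\sigma)}=t\gamma b_{a'}+t(1-\gamma)\mu b'_{j(\sigma)}.$$
The left side depends only on $a$, and the right side only on $a'$. Subtracting their common value moves the clique onto the axes of $\Psi$. ∎

### A.6 Anchors or rings

**Lemma A.7.** Let $E$ be 3-connected, of rank at least three, with a loopless frame $\Phi$. Let $\Gamma\subset E$ be minimal non-graphic and spanning. Suppose that removing two elements from $\Gamma$ and adding one never gives a non-spanning, non-graphic set. From $E$ and $\Gamma$, one can compute a polynomial list containing either a coordinate subspace of $\Phi$ of dimension between 1 and 10, or the data of a ring structure for $\Phi$.

*Proof.* By (F2), the graph $\Gamma$ is connected, has minimum degree at least two, and has between one and five more edges than vertices. So it has between 1 and 10 *branch vertices* of degree at least three. They are joined by at most 15 *branch paths*, possibly closed. Elements outside $\Gamma$ are *chords*.

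In a spanning set without coloops, two elements are *in series* if some functional is non-zero on exactly those two. This defines the usual, computable series classes. Each branch path lies in one series class of $\Gamma$.

**Step 1: Two consequences of minimality.**

(a) No chord forms a balanced cycle with a subpath of the interior of a branch path. Such a subpath has at least two edges. By (F1), replacing it by the chord leaves a non-graphic set. Adding the chord and removing two consecutive edges of the subpath would contradict the hypothesis.

(b) If a balanced component of $\Gamma\setminus Z$ contains a branch vertex, then the edges of $Z$ have at least three ends in it. With no end, $\Gamma$ would be balanced. With one, it would have a coloop. With two, (F1) lets us replace the component by a path between those ends and remain non-graphic. By minimality the component is that path, so it has no branch vertex.

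**Step 2: Pairs of paths.** Let $P\ne Q$ be branch paths in the same series class, and orient them. For a *cell* $(e,e')\in P\times Q$, let $\omega_{ee'}$ be the functional that is non-zero on exactly these two elements of $\Gamma$. It is unique up to scale.

We may normalize these functionals to agree outside the interiors of $P$ and $Q$. At an inner vertex $x$ of $P$, the value is $\lambda^-(x)$ if $x$ precedes $e$, and $\lambda^+(x)$ otherwise. Here $\lambda^-$ and $\lambda^+$ are obtained by propagating the value at the first and the last vertex along $P$. They solve the same first-order recurrence and are distinct, so they differ at every vertex. Define $\mu^\pm$ on $Q$ likewise.

A chord $c$ *kills* a cell if $\omega_{ee'}(c)\ne0$, and *spares* it otherwise. By (F4), every cell is killed by some chord.

Moving $e$ or $e'$ across one end of $c$ changes $\omega_{ee'}(c)$. If both ends are inner vertices of one path, (a) prevents $c$ from sparing both outer intervals. The cells spared by $c$ therefore form a rectangle, possibly empty, with one exception. A chord between inner vertices of $P$ and $Q$ may spare exactly two opposite quadrants. Call such a chord a *rung*. It is *central* if neither spared quadrant can be killed entirely by two chords.

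We use the Helly property: if a family of rectangles has empty intersection, at most two of them already do.

**Step 3: No central rung gives an anchor.** Suppose no pair $P,Q$ has a central rung. Fix a pair. To each non-rung, assign the rectangle it spares. For each rung, choose two helpers that kill one spared quadrant, and assign it the other quadrant.

The assigned rectangles have empty intersection. By the Helly property, at most two chords and their four helpers kill all of $P\times Q$. Over all pairs, this gives a set $F$ of at most $6\binom{15}{2}=630$ chords.

In $\Gamma\cup F$, edges of different branch paths are not in series. Each branch path is thus a union of series classes, and at most $15+2|F|$ classes meet $\Gamma$. We can guess $F$ and then the edge sets of all branch paths.

Deleting the edges and inner vertices of a branch path leaves no balanced component, since that would give a coloop. Hence
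$$\bigcap_P\operatorname{span}(\Gamma\setminus P)$$
is the coordinate subspace of the branch vertices, as required.

**Step 4: A central rung gives a ring.** Let $r=xy$ be central for $P,Q$. Orient $Q$ so that $r$ spares the *lower* quadrant, before both ends, and the *upper* quadrant, after both. Call rungs of this type *aligned*. Let $e,e'$ be the last edges before $x,y$, and put $\omega=\omega_{ee'}$.

Every chord spares a cell in each of these two quadrants. Unless it is an aligned rung, both cells lie in one rectangle that it spares. That rectangle contains $(e,e')$. So the elements outside $\ker\omega$ are $e$, $e'$ and some aligned rungs.

Some rung $r'$ has both ends strictly before $x,y$. Otherwise every chord would spare a rectangle within the lower quadrant, and two chords would kill that quadrant. Since $r'$ spares a cell of the upper quadrant of $r$, it is aligned. Thus $\omega(r')=\omega(r)=0$.

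The pairs $(\lambda^-(x),\lambda^+(x))$ and $(\mu^-(y),\mu^+(y))$ are proportional. None of their entries is zero. Otherwise the balanced component of $\Gamma\setminus\{e,e'\}$ supporting $\omega$ would contain a branch vertex and only two ends of $e,e'$, contradicting (b). That component therefore contains all four ends, and hence every vertex.

Rescale so that $\omega(b_v)=1$ for all $v$, and put $\gamma=\lambda^+/\lambda^-=\mu^+/\mu^-\notin\{0,1\}$. Let $O^-$ contain the inner vertices of $P,Q$ before $x,y$, and let $O^+$ contain their other inner vertices. The values $\lambda^-,\mu^-$ equal $1$ on $O^-$ and $1/\gamma$ on $O^+$. They annihilate $e$, $e'$ and all aligned rungs. This is a ring structure.

**Step 5: Its data can be guessed.** The edges of $P,Q$ before $x,y$ are in series in $\Gamma\cup\{r\}$. We show that their class contains nothing else. It cannot contain $r$, because $\Gamma$ has no coloop.

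Suppose it contains another edge $e''$. Then $\Gamma\setminus\{e,e',e''\}$ has two components, both balanced and joined by $e''$. Their functionals annihilate $r$, so $x$ and $y$ lie in the same component. This excludes $e''\in P\cup Q$. Both components therefore contain a branch vertex, and by (b) each contains three ends of $e,e',e''$.

It follows that the other ends of $e,e'$ lie in the component without $x,y$. Assign the value $\gamma$ to that component and $1$ to the other. This functional annihilates all of $\Gamma$ except $e''$, which would be a coloop.

By symmetry, the edges after $x,y$ also form a full series class. Now $T^-$ is spanned by $r'$ and the first class, omitting $e,e'$ and the first edges of $P,Q$. Similarly, $T^+$ is spanned by $r$ and the second class, omitting the last edges of $P,Q$. The pair $e,e'$ determines $\omega$. All data thus follow from a bounded number of guessed elements. ∎

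### A.7 Theorem 3.2 (recognition)

By Lemma A.2, it suffices to treat a 3-connected instance $(E,R)$. Since outputs are verified, we need only show that a solution is found if one exists. By Lemma A.1, fix a tight solution $\Phi$.

If $R\ne\emptyset$, we know an axis and apply Lemma A.5. If $R=\emptyset$ and $E$ is graphic, use (F1).

Otherwise, compute a minimal non-graphic set $\Gamma$ and descend to its span. If removing two elements and adding one gives a non-spanning, non-graphic set, replace $\Gamma$ by a minimal non-graphic subset of it and descend again. The dimension falls each time, so this process stops.

If an axis was recorded, guess it and apply Lemma A.5 to $E$. If the final dimension is at most ten, apply that lemma to the final space. Otherwise Lemma A.7 applies to the final configuration. If its list contains a small coordinate subspace, Lemma A.5 again finds $\Phi$.

In the remaining case, Lemma A.6 gives a frame $\Psi$ of the final configuration that respects the restriction of $\Phi$. We extend it backwards. No axis was recorded, so every step was single, and all differences of its star $y_i=b_x-c_i$ were added. The points $c_i$ form a clique of $\Phi$. Hence some translate $\{c_i+t\}$ lies on the axes of $\Psi$, and adding $b_x+t$ extends $\Psi$.

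The extension still respects $\Phi$. Cliques avoiding $x$ are unchanged. A clique containing $x$ is, after scaling, a subset of $\{b_x\}\cup\{c_i\}$, so the same translation works. Each extension is unique and computable by the proof of Lemma A.4. We arrive at a frame of $E$.

For rational input, store each intermediate number as a ratio of integers given by arithmetic circuits. Such circuits can be tested for zero in randomized polynomial time with exponentially small error [14]. Make the final frame tight and read off which input vectors lie in each coordinate hyperplane. Recompute the frame from those vectors by Gaussian elimination, and verify it. ∎

### A.8 Proposition 3.1

Let $G$ be the given subgraph and $v$ a vertex. The graph $G-v$ is 3-connected, so it contains a subdivision of $K_4$. As no cycle is balanced, this subdivision has the non-graphic minor $U_{4,6}$. By (F2), a minimal non-graphic subset spans a space of dimension at least two that is a coordinate subspace of every frame.

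Since $G-v$ is 2-connected, we can add paths between distinct vertices of this space until all vertices of $G-v$ are covered. Each path is an ear, so each enlarged space is a coordinate subspace of every frame. All $K$ true coordinate hyperplanes are therefore coordinate hyperplanes of every frame, and they determine its axes. ∎
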